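# Polylogarithmic Per-Commodity Buffers for Opportunistic Scheduling in Multi-Hop Cognitive Radio Networks with Rapidly Mixing Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secondary users in a cognitive radio network relay packets over channels that come and go, with finite buffers and a limited collision budget. Xue and Ekici proved that back-pressure with queues of size $O(V)$ loses $O(1/V)$ in throughput, with a constant at least linear in the number $N$ of nodes. We reduce this dependence exponentially. Suppose that arrivals are i.i.d. and bounded by a constant, and that primary activity is a Markov chain with mixing (separation) time $\tau$. We give a centralized algorithm that achieves a fraction $1-\varepsilon$ of the optimal throughput. On every sample path, each per-commodity queue is $O(\tau\varepsilon^{-1}\log^2N)$, and each collision budget is exceeded by $O(\tau\varepsilon^{-1}\log N)$ over any interval. The topology, the node degrees and the correlation between channels are arbitrary. We also construct networks in which, for small $\varepsilon$, every policy needs buffers of size $\Omega(\tau\varepsilon^{-1}\sqrt{\log N})$. Our buffer size is therefore worst-case optimal up to the power of the logarithm.**

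## I. INTRODUCTION

A cognitive radio network (CRN) lets secondary users (SUs) transmit on channels that the licensed primary users (PUs) leave idle. The SUs have only a probabilistic forecast of which channels are free, so some collisions are unavoidable, and each PU limits their rate. In a multi-hop CRN, a relay must also store packets until its outgoing channels become available. It is natural to ask how much storage is needed to come close to the optimal throughput.

The standard approach is back-pressure [3], [4]. Urgaonkar and Neely [2] combined it with virtual collision queues in single-hop CRNs, and Xue and Ekici [1] treated the multi-hop case. Consider $N$ nodes, $K$ commodities, $L$ channels and arrival batches of at most $A_{max}$ packets. The main theorem of [1] bounds every backlog by $U_{max}=V+A_{max}+1$ and the throughput loss by $\bar B/V$. The constant $\bar B$ is derived from a one-slot drift constant that exceeds $(NKA_{max}^2+L)/2$. The collision queues are bounded by $U_{max}(1-\epsilon_0)/\epsilon_0+1$, where $\epsilon_0$ is the smallest nonzero forecast probability that a channel is busy.

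Finite buffers in general multi-hop networks are studied in [5]–[7]. The guarantees for the back-pressure policies in these works also deteriorate with the size of the network. For example, [7] requires buffers of order $N/\varepsilon$ for a rate margin $\varepsilon$. The algorithms of [8], [9] obtain backlogs polylogarithmic in $1/\varepsilon$, but they drop packets, assume a unique Lagrange multiplier, and have instance-dependent constants. Buffers that do not grow with $N$ are considered in [10], where the object is the order of magnitude of the throughput. We know of no earlier guarantee of near-optimal throughput with buffers polylogarithmic in $N$ for arbitrary topologies and correlated channels.

In this paper we keep the model of [1] and replace the backlog in the back-pressure weight by a *price*. The price is computed from averages of the backlogs under the heat kernel of an optimal flow. Convex potentials that steer back-pressure away from empty and full buffers appear in the mirror back-pressure of Kanoria and Qian [11]. Controlling the gradient of a heat kernel by its entropy production is a known technique for random walks [12]; see also the logarithmic localization bound for electrical flows in [13]. Heat diffusion has been used to minimize routing cost in [14]. The new step here is to put the entropy into the weights of a Lyapunov function. Its second-order drift is then only a small fraction of the first-order gain from scheduling.

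Our contributions, for bounded i.i.d. arrivals and Markov channels with separation time $\tau$, are as follows.

1. With the same backlog bound as [1], and collision queues bounded by $W+1$, the *relative* throughput loss is $O(\tau A_{max}\log^2N/V+\tau\log N/W)$. The implied constant is absolute.
2. The parameter $W$ can be chosen independently of $V$, and the factor $1/\epsilon_0$ disappears.
3. In some networks every policy has relative loss $\Omega(\min\{1,\tau\sqrt{\log N}/V\})$. The order $1/W$ cannot be improved in general either.
4. The guarantees hold without prior knowledge of the arrival rates, the stationary channel law, or $\tau$.

The algorithm is centralized, and we make no claim about its running time.

Section II describes the model. Section III presents the algorithm and the main theorem, and Section IV gives the lower bounds. Section V treats unknown statistics, suboptimal plans and delay. Section VI concludes.

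## II. NETWORK MODEL

### A. PU and SU Behaviors

Time is slotted. There are $N\ge2$ secondary nodes joined by directed links, $K$ commodities and $L$ channels. Each commodity has one sink and may have several sources. Each link can access a fixed set of channels.

Let $S_l(t)=1$ if channel $l$ is idle in slot $t$, and $S_l(t)=0$ otherwise. The vector $\mathbf S(t)$ is an irreducible aperiodic Markov chain, unaffected by the SUs, with transition matrix $\mathsf Q$ and stationary law $\pi$. At the start of slot $t$ the SUs know $\psi(t)=(P_1(t),\dots,P_L(t))$, where $P_l(t)=\mathbb E[S_l(t)\mid\mathbf S(t-1)]$.

The *separation time* $\tau$ is the least positive integer such that
$$\mathsf Q^{\tau}(\sigma,\sigma')\ge\tfrac12\pi(\sigma')\quad\text{for all states }\sigma,\sigma'.\tag{1}$$
It is always finite, and it equals $1$ when $\mathbf S(t)$ is i.i.d. over time. If the channels are independent and each is redrawn from its stationary law with probability at least $1/t_0$ per slot, then $\tau\le\lceil t_0\ln(2L)\rceil$.

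In slot $t$, a batch of $A_n^c(t)\in\{0,\dots,A_{max}\}$ packets of commodity $c$ arrives at each node $n$ other than its sink. The arrival vectors are i.i.d. over time and independent of the channels, with means $\lambda_n^c$. At the end of the slot, $R_n^c(t)\le A_n^c(t)$ packets are admitted. Admitted packets are never dropped. We write $R(t)=\sum_{n,c}R_n^c(t)$, and the *throughput* is $\liminf_{T}\frac1T\sum_{t<T}\mathbb E R(t)$.

### B. Network Constraints and Approaches

A *schedule* is a set of triples $(c,e,l)$, no two of which share a node or a channel. In each triple, link $e$ can access channel $l$ and does not start at the sink of $c$. A transmission $(c,e,l)$ moves one packet of commodity $c$ across $e$ if $S_l(t)=1$. Otherwise it causes a collision, recorded by $C_l(t)=1$.

Let $U_n^c(t)$ be the backlog of commodity $c$ at node $n$. Let $\rho_l\in(0,1]$ be the permitted collision rate of channel $l$. As in [1], [2], the collision queue is
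$$X_l(t+1)=[X_l(t)-\rho_l]^++C_l(t).\tag{2}$$
All queues start empty.

A *plan* consists of admission probabilities $q_n^c$ and, for each value $\psi$, a distribution $\alpha(\cdot\mid\psi)$ on schedules. Suppose that the channels are in steady state and a schedule is drawn from $\alpha(\cdot\mid\psi(t))$. Let $f_e^{cl}$ be the probability that $(c,e,l)$ is drawn and $l$ is idle. Let $k_l$ be the probability that a triple on $l$ is drawn and $l$ is busy. Put $f_e^c=\sum_lf_e^{cl}$ and $r_n^c=q_n^c\lambda_n^c$. We require
$$k_l\le\rho_l,\qquad r_n^c+\sum_mf^c_{(m,n)}=\sum_mf^c_{(n,m)}\quad(n\text{ not the sink of }c),\tag{3}$$
and that each flow $f^c$ be acyclic. Acyclicity costs nothing, because circulations can be removed by deleting triples at random.

Put $r^c=\sum_nr_n^c$. The *value* of the plan is $r=\sum_cr^c$. The optimal throughput $r^*$ is the largest value of a plan, and is given by a linear program. It is at least the benchmark of [1]: the stationary algorithm of [1, Lemma 3] admits the benchmark rates, and it becomes a plan once its surplus flow is deleted. A sink receives at most one packet per slot, so $r^*\le K$.

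Let $\phi_l=\sum_{c,e}f_e^{cl}$. Each $f^c$ is a sum of simple paths, so $\sum_l\phi_l\le(N-1)r$. The analysis uses only the weaker properties
$$\phi_l\ge\sum_{c,e}f_e^{cl},\qquad\sum_l\phi_l\le Nr.\tag{4}$$

## III. CONTROL AND SCHEDULING ALGORITHM WITH HEAT-KERNEL PRICES

The algorithm, which we call ***HK***, draws transmissions from a plan and uses prices to decide which of them to carry out.

### A. Construction of the Prices

Fix a plan and parameters $V,W>0$. Set
$$D=A_{max}+1,\qquad\kappa=6\ln(3N),\qquad\theta=\frac{2\kappa}V,\qquad\eta=\frac{\ln(3N)}W.$$

Consider a commodity $c$ with $r^c>0$; the others are never admitted. We omit the superscript $c$ except in $r^c$. Let $\mathcal N$ be the set of nodes, other than the sink, that carry its flow. Its *edges* are the links with $f_e>0$, together with an *entry edge* $e=(\circ,n)$ of flow $f_e=r_n^c$ whenever $r_n^c>0$.

For $y\in\mathbb R^{\mathcal N}$ and $e=(m,n)$, put $\nabla_ey=y_m-y_n$, where $y$ is taken to be zero at $\circ$ and at the sink. Moving $z_e$ packets along each edge $e$ changes the backlog vector by $-\nabla^{\top}z$. Flow conservation says that $\sum_ef_e\nabla_ey=0$ for all $y$.

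Define the Laplacian and its heat kernel by
$$\mathsf H=\frac1{r^c}\nabla^{\top}\mathrm{diag}(f)\nabla,\qquad h_{n,s}=e^{-s\mathsf H}\mathbf 1_n\quad(n\in\mathcal N,\ s\ge0),\tag{5}$$
where $\mathbf 1_n$ is the $n$-th unit vector. Every node of $\mathcal N$ has a path to the sink, so $\mathsf H$ is positive definite. Its off-diagonal entries are nonpositive, its row sums are nonnegative, and its diagonal entries are at most $2$. Hence $h_{n,s}$ is nonnegative, has total mass at most $1$, satisfies $h_{n,s}(n)\ge e^{-2s}$, and decays exponentially in $s$.

Let $g(v)=(v+1/N)\ln(1+Nv)-v$. This function is convex and nonnegative on $[0,1]$, with $g(0)=0$ and $g(1)\le\ln(N+1)$. The *entropy weights* therefore satisfy
$$w_n(s)\triangleq\exp\Big(-\sum_{m\in\mathcal N}g\big(h_{n,s}(m)\big)\Big)\in\Big[\frac1{N+1},1\Big].\tag{6}$$
Define
$$F(y)=\frac1N\sum_{n\in\mathcal N}\int_0^\infty w_n(s)\big(\cosh\langle h_{n,s},y\rangle-1\big)\,ds,\tag{7}$$
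$$\Psi(U)=\min_y\Big\{\frac{F(y)}\theta+\sum_{n\in\mathcal N}\Big[U_n-\frac V2-\frac{y_n}\theta\Big]^+\Big\}.\tag{8}$$
The Hessian of $F$ is at least $\mathsf H^{-1}/(2N(N+1))$, so (8) has a unique minimizer $y(U)$. The node prices and edge weights are
$$p_n(U)=\frac{\partial F}{\partial y_n}\big(y(U)\big),\qquad b_e(U)=\begin{cases}p_m-p_n,&e=(m,n)\text{ a link},\\1-p_n,&e=(\circ,n).\end{cases}\tag{9}$$
The price at the sink is zero. Finally, the price $x_l$ of a collision on channel $l$ is given by
$$u_l=\frac{e^{\eta X_l}-1}N,\qquad x_l=\frac{\phi_lu_l}{\rho_l}.\tag{10}$$

### B. Algorithm Description and Analysis

In each slot, ***HK*** evaluates (9) and (10) at the current queue lengths. It then acts as follows, using fresh independent randomness.

*1) Congestion Controller:* If $r_n^c>0$ and $p_n^c(t)<1$, admit the whole batch $A_n^c(t)$ with probability $q_n^c$. Otherwise admit nothing.

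*2) Scheduling Policy:* Draw a schedule from $\alpha(\cdot\mid\psi(t))$. Carry out a triple $(c,e,l)$ of this schedule exactly when $f_e^c>0$,
$$X_l(t)<W\quad\text{and}\quad P_l(t)\,b_e^c(t)>(1-P_l(t))\,x_l(t).\tag{11}$$

*Theorem 1:* In the model of Section II, run ***HK*** with a plan of value $r$, for instance $r=r^*$. No empty queue is asked to transmit, and on every sample path
$$U_n^c(t)\le V+A_{max}+1\quad\forall t,n,c,\tag{12}$$
$$X_l(t)\le W+1\quad\forall t,l.\tag{13}$$
Moreover,
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{n,c}\mathbb E\{R_n^c(t)\}\ge(1-\varepsilon_{V,W})\,r,\tag{14}$$
where
$$\varepsilon_{V,W}=\frac{13000\,\tau(A_{max}+1)\ln^2(3N)}V+\frac{56\,\tau\ln(3N)}W.\tag{15}$$

*Remark 1:* The bound (12) is the same as in [1]. Take $W=V$ and use $r^*\le K$. The additive loss is then $O(\tau KA_{max}\log^2N/V)$. Thus the factor $N$ in the constant of [1] is replaced by $\log^2N$, and the channels enter only through $\tau$. The numerical constants have not been optimized, so the gain is asymptotic in the size of the network.

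*Remark 2:* By (2) and (13), PU $l$ suffers at most $\rho_lT+W+1$ collisions in any $T$ consecutive slots. For a relative loss $\varepsilon$, it suffices to take $W=O(\tau\varepsilon^{-1}\log N)$, however small $\epsilon_0$ and $\rho_l$ are.

The proof rests on the next lemma, which concerns one commodity. The *load* of an edge vector $z$ is $\max_{n\in\mathcal N}\sum_{e\ni n}|z_e|$. The packets moved or admitted in one slot form a vector of load at most $D$. Absolute values and positive parts of vectors are taken entrywise.

*Lemma 1:* For every $U$, the vector $p(U)$ lies in $[0,1]^{\mathcal N}$ and is a subgradient of $\Psi$ at $U$. We have $p_n=0$ if $U_n\le0$, and $p_n=1$ if $U_n\ge V$. There are numbers $a_e(U)\ge0$ with the following properties. First,
$$\Gamma\triangleq\langle b^+,f\rangle\ge r^c,\qquad\langle a,f\rangle\le5\kappa\Gamma.\tag{16}$$
Second, suppose that $\theta D\le1/4$, and let $z,M\ge0$ have load at most $D$. Let primes denote values at $U'=U-\nabla^\top z$. Then, for $0<\gamma\le1$,
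$$\Psi(U')-\Psi(U)\le-\sum_ez_e\nabla_ep+2\theta D\langle a,z\rangle,\tag{17}$$
$$\langle|b'-b|,M\rangle\le4\theta D\langle a,M+z\rangle,\tag{18}$$
$$\langle|a'-a|,M\rangle\le\gamma\langle a,M\rangle+\frac{4\kappa\theta^2D^2}\gamma\langle a,z\rangle.\tag{19}$$

*Proof:* See Appendix A. ■

The improvement comes from (16). With a quadratic Lyapunov function, every active node adds to the second-order drift. Here the total second-order drift is bounded by a multiple of the first-order gain $\Gamma$. Inequalities (18) and (19) handle the memory of the channels.

*Proof of the queue bounds in Theorem 1:* By (11), a transmission on $(m,n)$ requires $p_m>p_n$. Thus $p_m>0$, which implies $U_m^c>0$. Both a reception and an admission at a node $n\in\mathcal N$ require $p_n<1$, which implies $U_n^c<V$. A backlog grows by at most $D$ in a slot, so (12) holds. The queue $X_l$ grows only when $X_l<W$, and then by at most $1$, so (13) holds. ■

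*Proof of the throughput bound in Theorem 1:* See Appendix B. ■

## IV. LOWER BOUNDS ON BUFFERS AND COLLISION BURSTS

The first term of (15) has the best possible worst-case order in $V$ and $\tau$. Its dependence on $N$ cannot be removed.

*Theorem 2:* Let $d\ge2$ be even and let $\tau_0\ge2$ be an integer. There is a CRN with
$$N=(d+2)2^d+1,\quad K=A_{max}=1,\quad\rho_l=1,\quad\tau\le\tau_0,\quad r^*=\tfrac12$$
that has the following property. For every $B>0$, every policy that keeps all backlogs at most $B$ has throughput at most
$$\Big(1-\frac1{256}\min\Big\{1,\frac{\tau_0\sqrt d}B\Big\}\Big)r^*.\tag{20}$$
This holds even for policies that know the future.

*Proof:* See Appendix C. ■

Here $d\ge\frac13\log_2N$, and other values of $N$ are reached by adding isolated nodes. Fix $A_{max}$, and let $\varepsilon<1/256$, $N\ge17$ and $\tau_0\ge2$. Among CRNs with $N$ nodes and $\tau\le\tau_0$, the worst-case per-commodity buffer needed for relative loss $\varepsilon$ is therefore
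$$\Omega\big(\tau_0\,\varepsilon^{-1}\sqrt{\log N}\big)\quad\text{and}\quad O\big(\tau_0\,\varepsilon^{-1}\log^2N\big).$$

The order $1/W$ is necessary already on one link.

*Proposition 1:* Consider one link with one arrival per slot. Its channel is idle independently in each slot with probability $1/2$, and $\rho=1/2$, so that $r^*=1/2$. A causal policy that keeps $X(t)\le B$, for an integer $B\ge1$, has throughput at most $(1-1/(98B))r^*$.

*Proof:* Take a window of $T=196B^2$ slots, of which $Y$ are busy. By causality, the expected numbers of successes and collisions are equal. There are at most $\min\{Y,T/2+B\}$ collisions. Khintchine's inequality states that $\mathbb E|\sum_j\pm v_j|\ge(\sum_jv_j^2/3)^{1/2}$ for independent fair signs. It gives $\mathbb E[Y-T/2]^+\ge\sqrt T/7=2B$. The expected number of successes is therefore at most $T/2-\mathbb E[Y-T/2-B]^+\le T/2-B$. ■

## V. FURTHER DISCUSSIONS

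### A. Unknown Statistics

The algorithm of [1] does not need the arrival rates or the law of $\psi(t)$. The same can be arranged here. Note that ***HK*** does not use $\tau$, and that the plan depends on the channel statistics only through the stationary law of $\psi(t)$. We denote this law by $\pi(\psi)$.

*Theorem 3:* In the model of Section II, the bounds (12)–(14) with $r=r^*$ can be achieved without prior knowledge of $(\lambda_n^c)$, $\pi$ or $\tau$.

*Proof:* Divide time into frames of lengths $T_j=\lceil\ln(j+1)\rceil$, and idle in the first frame. At the start of each later frame $j$, compute the empirical estimates $\hat\pi$ and $\hat\lambda$. Run ***HK*** during the frame with a plan that is optimal for these estimates, using the empty schedule for unseen values of $\psi$. Denote the parameters of this plan by $\hat q,\hat f,\hat\phi,\hat r$. The proof of (12) and (13) applies whatever the estimates are.

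Let $\zeta=j^{-1/4}$. By Chebyshev's inequality, with probability $1-O(j^{-1/2})$ every ratio $\hat\pi(\psi)/\pi(\psi)$ and $\hat\lambda_n^c/\lambda_n^c$ with positive denominator lies in $[1-\zeta,(1-\zeta)^{-1}]$. On this event, consider a modified plan. It keeps a drawn schedule with probability $(1-\zeta)\hat\pi(\psi)/\pi(\psi)$, and it multiplies $\hat q_n^c$ by $(1-\zeta)\hat\lambda_n^c/\lambda_n^c$.

This is a plan for the true network, with flow $(1-\zeta)\hat f$. Exchanging the true and estimated parameters in the construction shows that $\hat r\ge(1-\zeta)r^*$. Scaling the flow does not change (5), so the node prices are the same. Once $\zeta\le1/N$, the numbers $\hat\phi_l$ satisfy (4) for the modified plan.

The finite-horizon bound (25) of Appendix B therefore applies to the modified plan. The actual and modified runs can be coupled to agree throughout the frame, except with probability at most $2(NK+1)\zeta T_j$, which tends to zero. The expected admission rate in frame $j$ is thus at least $(1-\varepsilon_{V,W})r^*-o(1)$, and (14) follows. ■

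### B. Suboptimal Plans, Fixed Routing and Delay

Theorem 1 holds for every plan. A plan of value $\gamma r^*$, obtained by an approximation algorithm, gives throughput at least $\gamma(1-\varepsilon_{V,W})r^*$. Fixed routes are handled by restricting the triples that a plan may use.

When $r>0$ and $\varepsilon_{V,W}<1$, Little's theorem bounds the average end-to-end delay by $NK(V+A_{max}+1)/((1-\varepsilon_{V,W})r)$. The delay bound of [1] therefore improves in proportion to the required $V$.

## VI. CONCLUSIONS

For bounded i.i.d. arrivals and Markov channels, per-commodity buffers of size $O(\tau\varepsilon^{-1}\log^2N)$ suffice for a fraction $1-\varepsilon$ of the optimal throughput in every multi-hop CRN. The collision guarantees remain deterministic. For small $\varepsilon$, some networks require buffers of size $\Omega(\tau\varepsilon^{-1}\sqrt{\log N})$. We have not determined the exact power of $\log N$. A distributed computation of the prices also remains open.

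## REFERENCES

[1] D. Xue and E. Ekici, "Guaranteed opportunistic scheduling in multi-hop cognitive radio networks," in *Proc. IEEE INFOCOM*, 2011.

[2] R. Urgaonkar and M. Neely, "Opportunistic scheduling with reliability guarantees in cognitive radio networks," *IEEE Trans. Mobile Comput.*, vol. 8, no. 6, 2009.

[3] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

[4] L. Georgiadis, M. Neely and L. Tassiulas, "Resource allocation and cross-layer control in wireless networks," *Foundations and Trends in Networking*, vol. 1, no. 1, 2006.

[5] P. Giaccone, E. Leonardi and D. Shah, "Throughput region of finite-buffered networks," *IEEE Trans. Parallel Distrib. Syst.*, vol. 18, no. 2, 2007.

[6] L. Le, E. Modiano and N. Shroff, "Optimal control of wireless networks with finite buffers," in *Proc. IEEE INFOCOM*, 2010.

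[7] D. Xue and E. Ekici, "Delay-guaranteed cross-layer scheduling in multi-hop wireless networks," arXiv:1009.4954.

[8] L. Huang and M. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[9] S. Supittayapornpong and M. Neely, "Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers," arXiv:1501.03457.

[10] P. Jelenković, P. Momčilović and M. Squillante, "Buffer scalability of wireless networks," IBM Research Report RC23781, 2005.

[11] Y. Kanoria and P. Qian, "Blind dynamic resource allocation in closed networks via mirror backpressure," arXiv:1903.02764.

[12] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, no. 5, 2015.

[13] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

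[14] R. Banirazi, E. Jonckheere and B. Krishnamachari, "Heat-Diffusion: Pareto optimal dynamic routing for time-varying wireless networks," arXiv:1902.05649.

## APPENDIX A: PROOF OF LEMMA 1

Write $h=h_{n,s}$, and write $\int(\cdot)\,d\nu$ for $\frac1N\sum_n\int_0^\infty(\cdot)\,w_n(s)\,ds$. Put $y=y(U)$ and $\xi_n=U_n-V/2-y_n/\theta$. Then $p=\int h\sinh\langle h,y\rangle\,d\nu$. All integrals below converge because $h$ decays exponentially.

*1) Range of the prices.* The optimality condition for (8) says that $p_n$ is a subgradient of $[\cdot]^+$ at $\xi_n$. Thus $p_n\in[0,1]$, with $p_n=0$ if $\xi_n<0$ and $p_n=1$ if $\xi_n>0$. Adding the subgradient inequalities for the terms of (8) gives
$$\Psi(\tilde U)\ge\Psi(U)+\langle p,\tilde U-U\rangle\quad\text{for all }\tilde U.\tag{21}$$

We claim that $Y=\|y\|_\infty$ is less than $\kappa$. Assume $Y=|y_n|\ge1$. For $s\le1/(4Y)$,
$$|\langle h_{n,s},y\rangle|\ge(2e^{-2s}-1)Y\ge Y-1.$$
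By (6), the convexity of $F$, and $F(0)=0$,
$$\frac{\cosh(Y-1)-1}{4YN(N+1)}\le F(y)\le\langle p,y\rangle\le NY.$$
Hence $(\cosh(Y-1)-1)/Y^2\le6N^3$. The left side increases for $Y\ge1$. At $Y=\kappa$ it is at least $(3N)^6/(216\ln^2(3N))$, which exceeds $6N^3$ for $N\ge2$. This proves the claim.

It follows that $|y_n|/\theta<V/2$. So $U_n\le0$ forces $p_n=0$, and $U_n\ge V$ forces $p_n=1$.

*2) Proof of (16).* Conservation gives $\langle b,f\rangle=r^c$, so $\Gamma\ge r^c$. It also gives
$$\sum_ef_e|\nabla_ep|=2\sum_ef_e[\nabla_ep]^+\le2\Gamma.$$
For an edge $e=(i,j)$, define
$$\iota_e=(h(i)-h(j))\ln\frac{1+Nh(i)}{1+Nh(j)}\ge0,\qquad a_e=\int\iota_e\cosh\langle h,y\rangle\,d\nu.$$
Since $g'(v)=\ln(1+Nv)$ and $\partial_sh=-\mathsf Hh$, we have $\partial_sw_n=w_n\langle\iota,f\rangle/r^c$. We now use $\int_0^\infty\partial_sw_n\,ds\le1$ and integrate by parts, dropping the nonpositive boundary term at $s=0$:
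$$\begin{aligned}\frac{\langle a,f\rangle}{r^c}&\le1+\frac1N\sum_n\int_0^\infty(\partial_sw_n)\big(\cosh\langle h,y\rangle-1\big)\,ds\\&\le1+\int\sinh\langle h,y\rangle\,\langle h,\mathsf Hy\rangle\,d\nu=1+\langle p,\mathsf Hy\rangle.\end{aligned}$$
Since $|\nabla_ey|\le2\kappa$, we have $r^c\langle p,\mathsf Hy\rangle=\sum_ef_e\nabla_ep\,\nabla_ey\le4\kappa\Gamma$. Thus $\langle a,f\rangle\le r^c+4\kappa\Gamma\le5\kappa\Gamma$.

*3) Proof of (17).* Let $\zeta$ be a signed edge vector of load at most $D_0$, where $\theta D_0\le1/2$. By the mean value theorem,
$$(\nabla_eh)^2\le\iota_e\big(\max\{h(i),h(j)\}+1/N\big).$$
The maximum is attained at an endpoint in $\mathcal N$, and $\sum_{i\in\mathcal N}(h(i)+1/N)\le2$. The Cauchy–Schwarz inequality therefore gives
$$\langle h,\nabla^\top\zeta\rangle^2\le2D_0\langle\iota,|\zeta|\rangle.\tag{22}$$
Also $|\langle h,\nabla^\top\zeta\rangle|\le D_0$.

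In (8) at the point $U-\nabla^\top\zeta$, use the candidate $y-\theta\nabla^\top\zeta$. This leaves every $\xi_n$ unchanged. For $|v|\le1/2$ we have $\cosh(u+v)\le\cosh u+v\sinh u+v^2\cosh u$. Together with (22), this yields
$$\Psi(U-\nabla^\top\zeta)-\Psi(U)+\sum_e\zeta_e\nabla_ep\le2\theta D_0\langle a,|\zeta|\rangle.\tag{23}$$
Taking $\zeta=z$ and $D_0=D$ proves (17).

*4) Proof of (18).* Let $\zeta$ have load at most $D$. Applying (21) at $U'$ and then at $U$ gives
$$\Psi(U'-\nabla^\top\zeta)\ge\Psi(U)-\sum_ez_e\nabla_ep-\sum_e\zeta_e\nabla_ep'.$$
Combine this with (23) for $z+\zeta$ and $D_0=2D$:
$$\sum_e\zeta_e\nabla_e(p-p')\le4\theta D\langle a,z+|\zeta|\rangle.\tag{24}$$
The choice $\zeta_e=M_e\,\mathrm{sign}\,\nabla_e(p-p')$ proves (18).

*5) Proof of (19).* Subgradients of $[\cdot]^+$ are monotone, so $\langle p'-p,\xi'-\xi\rangle\ge0$. With (24) for $\zeta=z$, this gives
$$\langle p'-p,y'-y\rangle\le\theta\langle p'-p,U'-U\rangle\le8\theta^2D\langle a,z\rangle.$$
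Put $u=\langle h,y\rangle$ and $v=\sqrt{\cosh u}$, and define $u',v'$ in the same way from $y'$. The derivative of $\sqrt{\cosh}$ is at most $\frac12\sqrt{\cosh}$ in absolute value. By Cauchy–Schwarz, $(v'-v)^2\le\frac14(u'-u)(\sinh u'-\sinh u)$. Hence
$$\int(v'-v)^2d\nu\le\tfrac14\langle p'-p,y'-y\rangle\le2\theta^2D\langle a,z\rangle.$$
We also have the pointwise bounds
$$\langle\iota,M\rangle\le\ln(N+1)\sum_eM_e|\nabla_eh|\le\kappa D,\qquad|v'^2-v^2|\le\gamma v^2+\frac2\gamma(v'-v)^2.$$
Substituting these into $\langle|a'-a|,M\rangle\le\int\langle\iota,M\rangle\,|v'^2-v^2|\,d\nu$ proves (19). ■

## APPENDIX B: PROOF OF THE THROUGHPUT BOUND IN THEOREM 1

Put $\delta=180\tau\theta D\kappa$ and $\beta=28\tau\eta$, so that $\delta+2\beta\le\varepsilon_{V,W}$. We may assume $\varepsilon_{V,W}<1$. Then $\theta D\le1/4$ and $e^\eta\le2$.

For a process $Y$, write $\overline Y=\frac1T\sum_{t<T}\mathbb EY(t)$ and $\Delta Y(t)=Y(t+1)-Y(t)$. We prove that
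$$\overline R\ge(1-\varepsilon_{V,W})r-O(1/T).\tag{25}$$
The constants in $O(1/T)$ may depend on the network and on $V,W$. They are uniform over plans, over numbers $\phi_l$ satisfying (4), and over initial states satisfying (12) and (13).

Let $\mathcal F_t$ be the history before slot $t$. It includes $Z_t=\mathbf S(t-1)$. Let $\Pi$ be the matrix whose rows all equal $\pi$. By (1), $\tilde{\mathsf Q}=2\mathsf Q^\tau-\Pi$ is a stochastic matrix. It preserves $\pi$ and commutes with $\mathsf Q$.

For a nonnegative vector-valued function $M$ of the channel state, define its *orbit*
$$\mathcal O(M)=\{\mathsf Q^i\tilde{\mathsf Q}^jM:\ i,j\ge0\}.$$
Every member of the orbit has stationary mean $\pi M$. Its values lie in the convex hull of the values of $M$.

*Lemma 2:* Let $Y(t)$ be $\mathcal F_t$-measurable, with $\langle|Y(t)|,M(\sigma)\rangle\le B_0$ for all $t$ and $\sigma$. Then
$$\sup_{G\in\mathcal O(M)}\Big|\overline{\langle Y(t),G(Z_t)-\pi M\rangle}\Big|\le2\tau\sup_{G\in\mathcal O(M)}\overline{\langle|\Delta Y(t)|,G(Z_{t+1})\rangle}+\frac{4\tau B_0}T.$$

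*Proof:* Call the two suprema $E_1$ and $E_2$, and let $I(G)=\overline{\langle Y(t),G(Z_t)\rangle}$. By the Markov property, $I(\mathsf QG)=\overline{\langle Y(t),G(Z_{t+1})\rangle}$. Shifting the time index in $I(G)$ gives $|I(G)-I(\mathsf QG)|\le E_2+2B_0/T$. Apply this $\tau$ times, and use $\mathsf Q^\tau G=\frac12\pi M+\frac12\tilde{\mathsf Q}G$. The result is $E_1\le\tau(E_2+2B_0/T)+E_1/2$. ■

We now stack all commodities in vectors indexed by $(c,e)$, and sum (16)–(19) over $c$. In particular, $\Gamma(t)\ge r$. Let $z(t)$ be the vector of packets actually moved or admitted in slot $t$.

Define $M_e^{cl}(\sigma)$ and $k_l(\sigma)$ in the same way as $f_e^{cl}$ and $k_l$, but conditionally on $Z_t=\sigma$. Let $M=(M_e^c)$, where $M_e^c=\sum_lM_e^{cl}$ on links and $M_e^c=r_n^c$ on entry edges. For each commodity, $M(\sigma)$ has load at most $D$. Furthermore,
$$\pi M=f,\qquad\mathbb E[z(t)\mid\mathcal F_t]\le M(Z_t),\qquad\mathbb E[C_l(t)\mid\mathcal F_t]\le k_l(Z_t).$$

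The bounds $B_0$ needed below are uniform in the stated sense. Indeed, $|b_e|\le1$, $u_l\le6$, $\phi_l\le NK$ and $\Gamma\le NK$. By (16), $\langle a,M(\sigma)\rangle\le5\kappa\Gamma/\pi(\sigma)$.

*1) Second-order terms of the packet queues.* Let
$$\mathcal C=\sup_{G\in\mathcal O(M)}\overline{\langle a(t),G(Z_t)\rangle}<\infty.$$
Both $\overline{\langle a,z\rangle}$ and $\overline{\langle a(t),G(Z_{t+1})\rangle}$, for $G\in\mathcal O(M)$, are at most $\mathcal C$. Apply Lemma 2 to $Y=a$, and use (19) with $\gamma=1/(8\tau)$:
$$\mathcal C\le\overline{\langle a,f\rangle}+\big(\tfrac14+64\tau^2\kappa\theta^2D^2\big)\mathcal C+O(1/T).$$
The coefficient of $\mathcal C$ on the right is at most $1/2$, because $\delta<1$. By (16),
$$\mathcal C\le10\kappa\overline\Gamma+O(1/T).\tag{26}$$
By (18), every $G\in\mathcal O(M)$ satisfies
$$\overline{\langle|\Delta b(t)|,G(Z_{t+1})\rangle}\le8\theta D\,\mathcal C.\tag{27}$$

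*2) Second-order terms of the collision queues.* Put $\tilde u_l=u_l+1/N=e^{\eta X_l}/N$. By (4),
$$J\triangleq\sum_l\phi_l\overline{\tilde u_l}\le\sum_l\phi_l\overline{u_l}+r.\tag{28}$$
Since $|\Delta X_l|\le1$, we have $|\Delta u_l|\le2\eta\tilde u_l$. Let $\varphi\ge0$ be a scalar function of the state, bounded by $1$. Apply Lemma 2 to $Y=\tilde u_l$, and absorb the error term as in Step 1, using $4\tau\eta\le1/2$:
$$\sup_{G\in\mathcal O(\varphi)}\overline{\tilde u_l(t)G(Z_t)}\le2(\pi\varphi)\,\overline{\tilde u_l}+O(1/T).\tag{29}$$
The orbit is closed under $\mathsf Q$, so (29) also holds with $Z_{t+1}$ in place of $Z_t$.

Define $\Xi_l=\frac{\phi_l}{N\rho_l}\int_0^{X_l}(e^{\eta v}-1)\,dv$. Its derivative in $X_l$ is $x_l$. We have
$$\Delta X_l=C_l-\rho_l+[\rho_l-X_l]^+,\qquad(\Delta X_l)^2\le C_l+\rho_l.$$
When $X_l\le1$ we have $u_l\le\eta\tilde u_l$, so $x_l[\rho_l-X_l]^+\le\eta\phi_l\tilde u_l$. Taylor's formula and $e^\eta\le2$ now give
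$$\Delta\Xi_l\le x_lC_l-\phi_lu_l+\eta\phi_l\tilde u_l\,(2+C_l/\rho_l).\tag{30}$$

*3) The drift inequality.* Take $\sum_c\Psi^c+\sum_l\Xi_l$ as the Lyapunov function. Its change over any horizon is uniformly bounded, since the queues are bounded and the node prices lie in $[0,1]$. By (9), $R+\sum_{c,e}z_e^c\nabla_ep^c=\langle b,z\rangle$. Average (17) and (30), and apply (29) to $\varphi=k_l(\cdot)$:
$$\overline R\ge\overline{\langle b,z\rangle-\sum_lx_lC_l}+\sum_l\phi_l\overline{u_l}-2\theta D\,\mathcal C-4\eta J-O(1/T).\tag{31}$$

*4) The first-order gain.* Split $\Gamma=\Gamma_0+\sum_l\Gamma_l$, where
$$\Gamma_0=\sum_{n,c}r_n^c(1-p_n^c)\ge0,\qquad\Gamma_l=\sum_{c,e}f_e^{cl}[b_e^c]^+\le\phi_l.$$
Let $\chi_l=\min\{1,[2-u_l]^+\}$. If $X_l\ge W$, then $u_l\ge2$ and $\chi_l=0$.

Given $\mathcal F_t$, admissions contribute $\Gamma_0$ to the expectation of $\langle b,z\rangle-\sum_lx_lC_l$. By (11), a drawn triple $(c,e,l)$ contributes
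$$\mathbf 1_{X_l<W}\,[P_lb_e^c-(1-P_l)x_l]^+\ \ge\ (1-\beta)\chi_l\big(P_l[b_e^c]^+-(1-P_l)x_l\big),$$
where we take $b_e^c=0$ if $f_e^c=0$. The conditional expectation is therefore at least
$$\Gamma_0+(1-\beta)\sum_l\chi_l\Big(\sum_{c,e}M_e^{cl}(Z_t)[b_e^c]^+-k_l(Z_t)x_l\Big).\tag{32}$$

We use Lemma 2 twice to replace the functions of $Z_t$ in (32) by their stationary means.

- For $Y_e^{cl}=\chi_l[b_e^c]^+$, we have $|\Delta Y_e^{cl}|\le|\Delta b_e^c|+2\eta\tilde u_l$. Take a member of the orbit of $(M_e^{cl})$. Its sum over $l$ is the link part of a member of $\mathcal O(M)$. Its sum over $(c,e)$ lies in the orbit of a scalar function with mean at most $\phi_l$. By (27) and (29), the averaged error is at most $16\tau\theta D\,\mathcal C+8\tau\eta J+O(1/T)$.
- For $Y_l=\chi_lx_l$, note that $u\mapsto u\min\{1,[2-u]^+\}$ is $2$-Lipschitz. Hence $|\Delta Y_l|\le4\eta\tilde u_l\phi_l/\rho_l$. By (29), the averaged error is at most $16\tau\eta J+O(1/T)$.

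After these replacements, and since $k_lx_l\le\phi_lu_l$, the expression (32) is at least
$$\Gamma_0+(1-\beta)\sum_l\chi_l(\Gamma_l-\phi_lu_l)\ \ge\ (1-\beta)\Big(\Gamma-\sum_l\phi_lu_l\Big).$$
The last inequality holds because $\chi_l=1$ when $u_l\le1$, while $\Gamma_l-\phi_lu_l\le0$ when $u_l>1$.

Substituting into (31), and then using (26) and (28), we obtain
$$\begin{aligned}\overline R&\ge(1-\beta)\overline\Gamma+\beta\sum_l\phi_l\overline{u_l}-18\tau\theta D\,\mathcal C-28\tau\eta J-O(1/T)\\&\ge(1-\beta-\delta)\overline\Gamma-\beta r-O(1/T).\end{aligned}$$
Since $\overline\Gamma\ge r$ and $\beta+\delta<1$, this proves (25), and hence (14). ■

## APPENDIX C: PROOF OF THEOREM 2

*1) The network.* The nodes are a sink and the pairs $(v,j)$, with $v\in\{\pm1\}^d$ and layer $j\in\{0,\dots,d+1\}$. One packet arrives at each node of layer $0$ in every slot.

For $j\le d$ and $1\le i\le d$, a link joins $(v,j)$ to $(v',j+1)$, where $v'$ is $v$ with coordinate $i$ flipped. This link has *type* $(i,v'_i)$ and a private channel. Each node of the last layer has a link to the sink. These final links share one channel, which is always idle.

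Let $\ell=\tau_0-1$. A process $\omega_t$ is redrawn with probability $1/\ell$ in each slot, and otherwise keeps its value. A fresh value is a uniformly random type with probability $2^{-d}$, and is $0$ otherwise. A private channel is idle in slot $t$ exactly when its link has type $\omega_t$. Another $2d$ channels, which no link can access, encode $\omega_{t+1}$.

Thus $\mathbf S(t)$ is equivalent to $(\omega_t,\omega_{t+1})$, and $\psi(t)$ is equivalent to $\omega_t$. Both are Markov chains. A redraw occurs within $\ell$ steps with probability at least $1/2$, so $\tau\le\ell+1=\tau_0$.

The links of one type form a matching. Use all of them whenever $\omega_t$ equals that type. When $\omega_t=0$, use a uniformly random final link with probability $1/(2(1-2^{-d}))$. With admission probability $2^{-d-1}$, every non-sink node then has inflow and outflow $2^{-d-1}$. This is a plan of value $1/2$. The mean number of idle links leaving layer $0$ is also $1/2$, so $r^*=1/2$.

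*2) A cut adapted to a window.* Fix a window of $T$ slots. Let $n_i^\pm$ count its slots with $\omega_t=(i,\pm1)$, and let $\sigma_i$ be a sign with the larger count. Let $\mathrm{dist}(v)$ be the Hamming distance from $v$ to $(\sigma_1,\dots,\sigma_d)$. Define
$$\mathcal A=\{(v,j):j+\mathrm{dist}(v)\le d\},\qquad\mathcal A_0=\{(v,j):j\le d/2\}.$$
Both sets contain layer $0$ and avoid the last layer.

A link of type $(i,\sigma_i)$ preserves $j+\mathrm{dist}(v)$, and a link of type $(i,-\sigma_i)$ raises it by $2$. So no link enters $\mathcal A$, and only links of the second kind leave it. For each $i$ there are at most $2\cdot2^{d-1}$ of these. Hence at most $2^d\sum_i\min\{n_i^+,n_i^-\}$ packets leave $\mathcal A$ during the window.

For either set, the number of departures equals the number of admissions minus the change in its total backlog. The two departure counts therefore differ by at most
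$$B\,|\mathcal A\triangle\mathcal A_0|=B\sum_v|\mathrm{dist}(v)-d/2|\le B\,2^{d-1}\sqrt d.$$
The law of late windows converges to the stationary law, so we may compute in steady state. Put $\mu=T/(d2^d)$. The expected number of packets leaving $\mathcal A_0$ is at most
$$2^{d-1}\Big(d\mu-\sum_i\mathbb E|n_i^+-n_i^-|+B\sqrt d\Big).\tag{33}$$

*3) Fluctuation of the counts.* Fix $i$, put $n=n_i^++n_i^-$, and suppose $\mu\ge2\ell$. Correlations at lag $k$ equal $(1-1/\ell)^k$. Hence $\mathbb En=\mu$ and $\mathbb En^2\le\mu^2+2\ell\mu\le2\mu^2$.

The redraws cut the window into runs. Let $Y$ count the runs with coordinate $i$. Then
$$\mathbb EY=\frac{1+(T-1)/\ell}{d2^d}\le\frac{2\mu}\ell.$$
Given the redraw times and the coordinates, the signs of these runs are independent and fair. The sum of their squared lengths is at least $n^2/Y$. With the convention $0/0=0$, Khintchine's inequality and two applications of Cauchy–Schwarz give
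$$\mathbb E|n_i^+-n_i^-|\ge\frac1{\sqrt3}\,\mathbb E\frac n{\sqrt Y}\ge\frac{\mu^2}{\sqrt3\,\mathbb E[n\sqrt Y]}\ge\frac{\mu^2}{\sqrt{3\,\mathbb En^2\,\mathbb EY}}\ge\frac{\sqrt{\mu\ell}}4.$$

*4) Choice of the window.* Let $m=\lceil B/(\ell\sqrt d)\rceil$ and $T=64\ell m^2d2^d$. Then $\mu=64\ell m^2$, $\sqrt{\mu\ell}/4=2\ell m$, and $B\sqrt d\le d\ell m$. So (33) is at most
$$\frac T2\Big(1-\frac1{64m}\Big).$$
The backlogs are bounded, so the throughput equals the long-run departure rate from the fixed set $\mathcal A_0$. Summing over consecutive windows and using $1/m\ge\frac14\min\{1,\tau_0\sqrt d/B\}$ proves (20). ■
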